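# A blocking flow in an acyclic network in $O(m+n^{1+o(1)})$ time

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm that finds a blocking flow in an acyclic network with $n$ nodes, $m$ arcs and arbitrary real capacities in $O(m+n\,2^{O(\sqrt{\log n})})$ unit-cost operations. This is linear in $m$ unless the network is very sparse.

**1.** Dinitz [1] reduced the maximum flow problem to $O(n)$ blocking flow computations, each taking $O(nm)$ time. Karzanov [2] introduced preflows and obtained the bound $O(n^2)$, valid for every acyclic network. For layered networks there followed the bounds $O(n\sqrt m)$ of Cherkassky [3], $O((nm)^{2/3})$ of Galil [4] and $O(m\log^2 n)$ of Galil and Naamad [5]. With dynamic trees, Sleator and Tarjan [6] reached $O(m\log n)$, and Goldberg and Tarjan [7] reached $O(m\log(n^2/m))$ for all acyclic networks.

To our knowledge the last bound is still the best, and it is linear only when $m=\Omega(n^2)$. Recent max-flow algorithms such as [8, 9] also produce blocking flows, but they assume bounded integer capacities and multiply $m$ by a growing factor.

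Our bound is $O(m)$ whenever $m\ge n\,2^{C\sqrt{\log n}}$, where $C$ is an absolute constant. In this range, which includes $m\ge n^{1+\alpha}$ for each fixed $\alpha>0$, it removes the logarithmic factor from [7] and is optimal. We claim no improvement for sparser networks, nor for the maximum flow problem itself.

The pushing and balancing operations and the stacks of increments are Karzanov's; see also Tarjan's wave method [10]. Limiting the excesses to save nonsaturating pushes is due to Ahuja and Orlin [11], and was combined with waves in [12]. Letting a node retain a quota and pass on only the rest is the rule of the divisible sandpile [13]. Treating very large capacities as infinite is a standard device (see, e.g., [14]), and our cycle cancelling is adapted from flow rounding [15]. The main new ingredient is the recursive order in which nodes are handled, with its analysis in Lemmas 1 and 2.

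**2.** Let $N=(G,s,t,c)$ be a network with an acyclic digraph $G=(V,A)$ and capacities $c:A\to\mathbb R_+$. Parallel arcs are allowed. We may assume that no arc enters $s$ or leaves $t$. The nodes of $I=V-\{s,t\}$ are called *inner*. Logarithms are binary, and $x^\pm=\max\{\pm x,0\}$.

A *pseudoflow* is a function $f$ on $A$ with $0\le f\le c$. Its *excess* $\mathrm{ex}_f(v)$ is the inflow at $v$ minus the outflow. It is a *flow* if all inner excesses vanish. The *slack* of an arc $e$ is $c(e)-f(e)$. The arc is *saturated* if its slack is zero, and *partial* if $0<f(e)<c(e)$. A directed path is *blocked* if it has a saturated arc. A flow is *blocking* if it blocks all $s$–$t$ paths.

We charge unit time for adding, subtracting and comparing reals, and for multiplying or dividing a real by a positive integer bounded by $n^{O(1)}$.

**Theorem.** *In an acyclic network with nonnegative real capacities, a blocking flow can be found deterministically in $O(m+n\,2^{O(\sqrt{\log n})})$ time.*

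The core of the proof is the following statement, established in Sections 3 and 4. Sections 5 and 6 deduce the theorem from it.

**Proposition.** *Let $f$ be a pseudoflow in an acyclic network with $\sum_{v\in I}\mathrm{ex}_f(v)^+\le\mu_0$, where $\mu_0>0$, and let $R\ge2$. In $O(m+n\,2^{O(\sqrt{\log n})}\log R)$ time one can find a pseudoflow $f'$ such that*

(a) $\sum_{v\in I}\mathrm{ex}_{f'}(v)^+\le\mu_0/R$;

(b) $\mathrm{ex}_{f'}(v)^-\le\mathrm{ex}_f(v)^-$ *for all $v\in V$;*

(c) *every $s$–$t$ path blocked by $f$ is blocked by $f'$;*

(d) *$f'$ has at most $n\,2^{O(\sqrt{\log n})}\log R$ more partial arcs than $f$.*

**3. Description of the draining algorithm.** Fix a topological numbering $s=v_1,\dots,v_n=t$. For each node $v$ we keep:

(i) Its excess $\mathrm{ex}(v)$ and its state, *open* or *closed*. All nodes start open, $s$ and $t$ stay open, and closing is permanent.

(ii) A list $\mathrm{Out}(v)$, initially containing all arcs leaving $v$.

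(iii) A stack $\mathrm{In}(v)$ of pairs $(e,\sigma)$, where $e$ enters $v$ and $\sigma>0$. The amounts $\sigma$ recorded for $e$ add up to $f(e)$. Initially there is one pair $(e,f(e))$ for each entering arc with $f(e)>0$.

A *quota* is a function $\theta:I\to\mathbb R_+$. The *overflow* at $v$ is $(\mathrm{ex}(v)-\theta(v))^+$, and $\Phi_\theta(X)$ denotes the total overflow on $X\subseteq I$. To *discharge* an inner node $v$ with positive overflow, we push if $v$ is open, and then balance if $v$ is closed.

**Pushing.** While $v$ has positive overflow and $\mathrm{Out}(v)$ is nonempty, examine its first arc $e=(v,u)$. If $e$ is saturated or $u$ is closed, remove $e$ from the list. Otherwise increase $f(e)$ by $\delta=\min\{c(e)-f(e),\ \mathrm{ex}(v)-\theta(v)\}$ and put $(e,\delta)$ on top of $\mathrm{In}(u)$. If positive overflow remains when the list is empty, close $v$.

**Balancing.** While $v$ has positive overflow, take the top pair $(e,\sigma)$ of $\mathrm{In}(v)$. Decrease both $f(e)$ and $\sigma$ by $\min\{\sigma,\ \mathrm{ex}(v)-\theta(v)\}$, and delete the pair if $\sigma$ becomes zero. The stack cannot run out, since the inflow at $v$ is at least its overflow.

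A discharge lowers $\mathrm{ex}(v)$ to exactly $\theta(v)$ and lowers no other excess. We need three properties.

(C1) *An arc removed from its list is, from then on, saturated or enters a closed node.* Indeed, $f$ decreases only on arcs entering closed nodes.

(C2) *Consider any period of time and any node $x$. If $f$ has a net decrease on an arc entering $x$, then $x$ is closed at the end of the period. If $f$ has a net increase on an arc entering $x$, then $x$ was open at the beginning, and no arc entering $x$ has a net decrease.* For the last assertion, note that all insertions into $\mathrm{In}(x)$ precede all withdrawals. The withdrawals reach older entries only after undoing every insertion made in the period.

(C3) *Under discharges with quotas at least $\theta$, none of the numbers $\min\{\mathrm{ex}(v),\theta(v)\}$ decreases. Hence, over any period, $\Phi_\theta(X)$ grows by at most the change in $\sum_{v\in X}\mathrm{ex}(v)$.* In particular $\Phi_\theta(I)$ never grows, since $s$ and $t$ are never discharged.

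**The recursion.** Define the *position* of an inner node by
$$\pi(v_j)=j\ \text{ if } v_j \text{ is open},\qquad \pi(v_j)=-j\ \text{ if } v_j\text{ is closed}.$$
Positions never increase. A discharge that does not close its node passes excess only to $s$, $t$ and nodes of larger position. So if no node were ever closed, one pass in order of position would remove all overflow.

The difficulty is that a single closing can send much of the overflow backwards. We prevent this by keeping the overflow spread thinly over many nodes. The spreading is itself a smaller instance of the same problem.

Put
$$q=2^{\lceil\sqrt{\log n}\rceil},\qquad \rho=\frac1{16q},\qquad \varepsilon=\rho^2,\qquad K_i=3q^i .$$
We define procedures $\mathrm{Drain}_i(\theta,\mu)$ for $i\ge0$, called only when $\mu>0$ and $\Phi_\theta(I)\le\mu$. A node is *active* in a call if it has had positive overflow with respect to $\theta$ at some moment of that call. All discharges within the call use quotas at least $\theta$. The call ends in one of two ways:

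- *success*, in which case $\Phi_\theta(I)\le\varepsilon\mu$;
- *failure*, in which case at least $K_i$ nodes are active in it.

Changes to $f$ are kept in both cases.

The procedure $\mathrm{Drain}_0$ repeats the following while some overflow is positive: fail if at least three nodes are active, and otherwise discharge the overflowing node of least position. It succeeds when no overflow remains. At most two distinct nodes are discharged, and the least position of an overflowing node increases after every discharge that closes no node. Thus the call makes at most 8 discharges.

For $i\ge1$, put $k=q^{i-1}$, so that $K_{i-1}=3k$ and $K_i=3qk$. The procedure $\mathrm{Drain}_i$ checks the number of its active nodes at the start and after each recursive call, and fails at once if this number is at least $K_i$. Subject to this rule, it performs a sequence of *waves*.

A wave sets $\Delta=\mu/k$, places a *front* $\lambda$ at $-\infty$, and repeats the following *step* until $\lambda=+\infty$.

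(S1) In the first step of the wave put $\lambda'=\lambda$. In later steps let $\lambda'$ be the $k$-th smallest position exceeding $\lambda$ among the active nodes, or $+\infty$ if there are fewer than $k$ such positions.

(S2) Define the *window* $W=\{v\in I:\lambda<\pi(v)\le\lambda'\}$, using the present positions. Put $\theta'=\theta$ on $W$ and $\theta'=\theta+\Delta$ on $I-W$.

(S3) Call $\mathrm{Drain}_{i-1}(\theta',\mu)$. If it succeeds, the step is *successful* and we set $\lambda:=\lambda'$.

A completed wave is *good* if it ends with $\Phi_\theta(I)\le\rho\mu$, and *bad* otherwise. After a good wave we set $\mu:=\rho\mu$. The call succeeds after its second good wave.

By (C3), $\Phi_{\theta'}(I)\le\Phi_\theta(I)\le\mu$ at every step, so the recursive calls are legitimate. Two good waves give the required factor $\varepsilon$. Termination follows by induction on $i$ from the next two lemmas.

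**Lemma 1.** *The number of nodes active in the recursive call* (S3) *is at most $2k$ plus the number of nodes that become active in the parent call during it. The first step of a wave is successful. A wave has at most $4q$ successful and at most $3q$ unsuccessful steps.*

*Proof.* Let $v\notin W$ be active in the recursive call. By (C3) applied to $\theta'$, we have $\mathrm{ex}(v)\ge\theta(v)+\Delta$ at the end of that call. Since $\Phi_\theta(I)\le k\Delta$, there are at most $k$ such nodes. A node of $W$ active in the recursive call is active in the parent, and at most $k$ nodes of $W$ were active in the parent beforehand. This proves the first assertion.

In the first step $W$ is empty, so at most $k<K_{i-1}$ nodes are active in the recursive call, and it cannot fail.

Every step starts with fewer than $3qk$ active nodes in the parent. An unsuccessful step adds at least $3k-2k=k$, so there are at most $3q$ such steps.

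Every successful step, except the first and one with $\lambda'=+\infty$, moves the front past $k$ nodes that were active when the step began. These sets are disjoint, because positions never increase. Hence there are at most $(3q-1)+2\le4q$ successful steps. ∎

**Lemma 2.** *If $d$ nodes are closed during a completed wave, then at its end*
$$\Phi_\theta(I)\le d\Delta+8q\varepsilon\mu .$$
*In particular, a bad wave closes more than $k/(32q)$ nodes.*

*Proof.* Consider the period from the end of one successful step to the end of the next successful step of the wave. Mark these moments by 0 and 1, and let $\lambda$ and $\lambda'$ be the fronts at these moments. Write $\Phi^0,\Phi^1$ for the values of $\Phi_\theta$, and put
$$B=\{v:\pi^0(v)\le\lambda\},\qquad B'=\{v:\pi^1(v)\le\lambda'\}.$$
Let $D$ be the set of nodes closed during the period. We show that
$$\Phi^1(B')\le\Phi^0(B)+\Delta|D|+2\varepsilon\mu. \tag{1}$$

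Let $D^*$ consist of the nodes of $D-B$ that have an entering arc with a net increase over the period. Put
$$X=\{v:\pi^1(v)\le\lambda\}-D^* .$$
Then $B\subseteq X\subseteq B\cup D$ and $X\subseteq B'$. We claim that the total excess of $X$ has not grown.

Suppose that an arc $(u,x)$ entering $X$ has a net increase. By (C2), $x$ was open at moment 0. Also $x\in B$, since otherwise $x\in D^*$. The node $u$ has pushed, so it is inner, and it precedes $x$ topologically. Thus $\pi^0(u)<\pi^0(x)\le\lambda$, and $u\in B\subseteq X$, a contradiction.

Suppose that an arc $(u,x)$ leaving $X$ has a net decrease. Then $x$ is closed at moment 1 and follows $u$ topologically, so $\pi^1(x)<\pi^1(u)\le\lambda$. As $x\notin X$, we get $x\in D^*$, contrary to (C2).

This proves the claim, and (C3) gives $\Phi^1(X)\le\Phi^0(X)$. At moment 0 a recursive call has just succeeded, so $\Phi_{\theta+\Delta}(I)\le\varepsilon\mu$ at that moment. Therefore
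$$\Phi^1(X)\le\Phi^0(X)\le\Phi^0(B)+\Delta|D\cap X|+\varepsilon\mu .$$

A node of $B'-X$ outside $D$ has a constant position in $(\lambda,\lambda']$ throughout the period. It thus belongs to the window of the step ending at moment 1. Since that step is successful,
$$\Phi^1(B'-X)\le\Delta|D-X|+\varepsilon\mu .$$
Adding the last two displays gives (1).

No node is behind the front after the first step, and all inner nodes are behind it at the end. Summing (1) over fewer than $4q$ periods proves the first assertion. Since $8q\varepsilon=\rho/2$, a bad wave has $d\mu/k>\rho\mu/2$, which is the second. ∎

Let $h$ be the least nonnegative integer with $K_h>n$. Then $h\le\lceil\sqrt{\log n}\rceil$ and $q^h\le qn$. A call of level $h$ cannot fail. The draining algorithm performs $\mathrm{Drain}_h(0,\mu_0/2^j)$ for $j=0,\dots,T-1$, where $T=\lceil\log R\rceil$. States, lists and stacks are retained throughout.

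Property (a) follows from $\varepsilon\le1/2$. Property (b) holds because a discharge never lowers an excess below zero. For (c), suppose that an initially saturated arc of an $s$–$t$ path is no longer saturated. Then its head is closed. By (C1), the arc of the path leaving the last closed node of the path is saturated.

**4. Estimate of the running time.** Let $M_i$ be the total number of calls of level $i$. Each call has at most two waves other than bad ones. Waves of the same level are disjoint in time, and a node is closed at most once. By Lemma 2, there are therefore at most $32qn/q^{i-1}$ bad waves of level $i$ altogether. Lemma 1 now gives
$$M_{i-1}\le7q\,\bigl(2M_i+32qn/q^{i-1}\bigr).$$
With $y_i=q^iM_i$ this reads $y_{i-1}\le14y_i+224q^2n$, whence $y_{i-1}+18q^2n\le14(y_i+18q^2n)$. As $y_h\le Tqn$, for every $i$ we obtain
$$y_i\le Y:=14^h\,(Tqn+18q^2n)=n\,2^{O(\sqrt{\log n})}\log R. \tag{2}$$
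In particular, there are at most $8Y$ discharges.

**Operations on arcs.** Each arc is removed from its list at most once. It is also saturated by pushing at most once, since $f(e)$ never increases after a decrease. Every change of $f$ other than the last one in a discharge either saturates an arc or deletes a stack entry. Hence at most $2m+8Y$ entries are ever created, and all operations on arcs take $O(m+Y)$ time.

An arc that is initially not partial can become partial only if it undergoes a nonsaturating push or an incomplete withdrawal of an entry. Either operation ends a discharge. This proves (d).

**Lists of active nodes.** It remains to maintain the active nodes without spending time $h$ on each change of $f$. Windows and quotas are represented implicitly by the numbers $\lambda,\lambda',\Delta$. Each call in progress keeps a list of its active nodes.

The calls in progress form a chain, starting from level $h$, along which quotas do not decrease. Thus the calls in which $v$ is active form an initial part of the chain. We store the quotas of $v$ for these calls in a stack attached to $v$.

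When $\mathrm{ex}(v)$ grows, consider the first call in the chain in which $v$ is not yet active, if there is one. If this call has level $h$, the quota of $v$ in it is zero. Otherwise, $v$ has not been discharged during this call, so its position has not changed since the parent chose the window. Its quota is therefore obtained in $O(1)$ time from the top of its stack and the parent's $\lambda,\lambda',\Delta$. If $\mathrm{ex}(v)$ exceeds this quota, we add $v$ to the call's list, store the quota, and proceed to the next call. Otherwise we stop. The cost is $O(1)$ per change of $f$ plus $O(1)$ per list insertion.

Let $S_i$ be the sum of the final list sizes over all calls of level $i$. Then $S_h\le Tn$, and Lemma 1 gives $S_{i-1}\le S_i+2y_{i-1}$. So $S_i\le(2h+1)Y$. All insertions, and the clearing of lists and quotas when calls end, take $O((h+1)^2Y)$ time.

Finally, at level $i\ge1$ we have to choose $\lambda'$, form the initial list of the recursive call, and evaluate $\Phi_\theta(I)$ at the end of a wave. Each task needs only a sort or a scan of fewer than $K_i$ active nodes. The total for this level is $O(M_{i-1}q^i\log n)=O(qY\log n)$. The initial list of a call of level $h$ takes $O(n)$ time.

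By (2), the whole running time is $O(m+n\,2^{O(\sqrt{\log n})}\log R)$. The Proposition is proved. ∎

**5. From small excesses to saturated arcs.** We first obtain a flow that nearly blocks all paths through arcs of small capacity.

**Lemma 3.** *Let an acyclic network with $m\ge1$ arcs and numbers $0<\eta\le U$ be given, and put $R=2mU/\eta$. Within the time bound of the Proposition one can find a flow $g$ such that $g(e)\le mU$ for all $e$, at most $n\,2^{O(\sqrt{\log n})}\log R$ arcs are partial, and every $s$–$t$ path with an arc of capacity at most $U$ has an arc of slack at most $\eta$.*

*Proof.* Start with $g=c$ on the arcs of capacity at most $U$, and $g=0$ elsewhere. The paths in question are blocked, and
$$E(g):=\sum_{v\in V}\mathrm{ex}_g(v)^+=\sum_{v\in V}\mathrm{ex}_g(v)^-\le mU.$$
Apply the Proposition with $\mu_0=mU$. Then apply it afresh, with the same $\mu_0$, after reversing all arcs and exchanging $s$ and $t$. Reversal changes the sign of every excess.

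By (b), neither application increases $E(g)$, and the second does not increase the positive excesses left by the first. Thus the positive inner excesses now total at most $\eta/2$, and so do the absolute values of the negative ones. By (c), the paths in question are still blocked. An arc $e$ with head $v_j$ enters the set $\{v_j,\dots,v_n\}$, which no arc leaves, so $g(e)\le E(g)\le mU$.

Now visit the inner nodes in reverse topological order. Cancel each positive excess by decreasing the entering arcs, emptying one before turning to the next. The total positive inner excess does not grow, and no negative part grows. So each arc loses at most $\eta/2$, and at most one new partial arc arises per node. A symmetric pass in topological order cancels the negative excesses by decreasing leaving arcs. The result is the required flow. ∎

The next lemma turns small slacks into zero slacks. A *cycle* here ignores the directions of arcs, and a *circulation* is a function of arbitrary sign with zero excess at every node. We use two known deterministic data structures.

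- A spanning forest of a graph with $\nu$ nodes can be maintained under edge insertions and deletions in $O(\log^2\nu)$ amortized time per update, each update changing at most two forest edges [16]. Parallel edges can be subdivided.
- Dynamic trees support linking, cutting, testing connectivity, adding a value along a path, and finding the sum or minimum of weights along a path, in $O(\log\nu)$ amortized time each [6]. The weights may depend on the direction of traversal, as in [15, Section 4].

**Lemma 4.** *Let $\Gamma$ be a loopless digraph with $\nu\ge2$ nodes, $m'\le m$ arcs and numbers $r(e)>0$ on the arcs. Let $\gamma>0$, $\eta=\gamma/(2m^2)$ and $Q=\{e:r(e)\le\eta\}$, and let $p$ be the number of arcs with $r(e)<\gamma$. In $O(m'+(\nu+p)\log^2(\nu+p))$ time one can find a circulation $z$ such that*

(i) *$z\le r$ and $|z|\le\gamma$;*

(ii) *$z$ is nonzero on at most $\nu$ of the arcs with $r(e)\ge\gamma$;*

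(iii) *every cycle meeting $Q$ has an arc with $z(e)=r(e)$.*

*Proof.* Let $F$ be a maximal forest among the arcs with $r(e)\ge\gamma$. Let $H$ consist of $F$ and the $p$ arcs with $r(e)<\gamma$. Start with $z=0$, and call $r-z$ the slack.

Take the arcs $e\in Q$ in turn, and repeat the following as long as $e$ is in $H$. If $e$ lies on no cycle of $H$, delete it. Otherwise choose such a cycle, and traverse it in a direction in which it has at least as many forward as backward arcs of $Q$. Let $\delta$ be the least slack of a forward arc. Add $\delta$ to $z$ on the forward arcs, subtract it on the backward arcs, and delete one forward arc whose slack is now zero. Call this a *cancellation*.

Slacks remain nonnegative, and the total slack of $Q$ never grows. Each chosen cycle has a forward arc in $Q$, so $\delta\le m\eta$. There are at most $m$ cancellations, and hence $|z|\le m^2\eta=\gamma/2$ throughout. In particular, no arc of $F$ is ever deleted. This gives (i) and (ii).

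An arc deleted by a cancellation keeps zero slack. Suppose that a cycle $C$ of $\Gamma$ meets $Q$ and ends up with no arc of zero slack. All arcs of $Q$ are eventually deleted, so $C$ has a first deleted arc $e$. This arc must have been deleted because it lay on no cycle of $H$. But at that moment every other arc of $C$ either was in $H$ or had its ends connected in $F$. Thus the ends of $e$ were connected in $H-e$, a contradiction. This proves (iii).

While treating $e$, maintain a spanning forest of $H-e$ in both data structures. It tells whether $e$ lies on a cycle, and supplies the cycle as $e$ together with a tree path. A sum of weights $0,\pm1$ determines the direction. A path minimum, with weight $+\infty$ on backward arcs, determines $\delta$. There are at most $p$ deletions from $H$, so $O(\nu+p)$ operations on the structures suffice. ∎

**6. Proof of the theorem.** In $O(m+n)$ time we delete arcs of zero capacity, merge parallel arcs, saturate and set aside the arc $(s,t)$ if it exists, and delete everything lying on no $s$–$t$ path. A blocking flow of the resulting network gives one of the original network in linear time. We may thus assume $1\le m\le n^2$.

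**Widths and classes.** The *width* of a path is its least capacity. Let $w_s(v)$ and $w_t(v)$ be the largest widths of an $s$–$v$ path and of a $v$–$t$ path, with $w_s(s)=w_t(t)=\infty$. For inner $v$ put $w(v)=\min\{w_s(v),w_t(v)\}$. Let $e_s(v)$ be the last arc of a widest $s$–$v$ path, and $e_t(v)$ the first arc of a widest $v$–$t$ path. All these are found in $O(m)$ time by two topological passes.

The two widest paths together form an $s$–$t$ path of width $w(v)$. Hence $e_s(v)$ and $e_t(v)$ have capacity at least $w(v)$, and each of their inner ends $u$ has $w(u)\ge w(v)$.

Put $\Lambda=10m^2$. Sort the inner nodes by $w$ and divide them into *classes* $V_1,\dots,V_J$ as follows. Let $a_j$ be the least value of $w$ among the nodes not yet classified, and put
$$V_j=\{v\in I:a_j\le w(v)<\Lambda a_j\}.$$
Thus $a_{j+1}\ge\Lambda a_j$. Let $A_j$ be the set of arcs for which $j$ is the least class of an inner end. For $v\in V_j$, both $e_s(v)$ and $e_t(v)$ lie in $A_j$. Put $V_{J+1}=A_{J+1}=\emptyset$ and
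$$\beta_j=a_j/\Lambda,\qquad \gamma_j=\beta_j/4,\qquad \eta_j=\gamma_j/(2m^2).$$

Start with $f=0$. For $j=1,\dots,J+1$, perform Preparation $j$ (if $j\le J$) and then Stage $j-1$ (if $j\ge2$).

**Preparation $j$.** For $e\in A_j$, set $f(e)=c(e)$ if $c(e)\le2\beta_j$, and $f(e)=\beta_j$ otherwise. Then visit the nodes $v\in V_j$ in topological order, adding $\mathrm{ex}_f(v)^+$ to $f(e_t(v))$. Visit them again in reverse order, adding $\mathrm{ex}_f(v)^-$ to $f(e_s(v))$. All excesses on $V_j$ are now zero.

**Stage $j$.** Form a network $N_j$ with inner node set $V_j\cup V_{j+1}$. Its arcs are the unsaturated arcs of $A_j\cup A_{j+1}$, with capacities $c-f$; if there are none, the stage is over. A tail outside $V_j\cup V_{j+1}$ is replaced by $s$, and a head outside it by $t$. This network is acyclic.

Apply Lemma 3 to $N_j$ with $U=\Lambda a_j$ and $\eta=\eta_j$, and add the resulting flow $g$ to $f$. Next identify $s$ with $t$ in $N_j$ and discard the arcs that are now saturated. Apply Lemma 4 with $r=c-f$ and $\gamma=\gamma_j$, and add the resulting circulation $z$ to $f$.

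After its preparation, an arc of $A_j$ can change only in Stages $j-1$ and $j$. If it is saturated after the preparation, or after the addition of $g$ or $z$, it never changes again.

**Lemma 5.** *The inequalities $0\le f\le c$ hold throughout, and the final $f$ is a blocking flow.*

*Proof.* An arc of $A_j$ that is unsaturated after Preparation $j$ carries at least $\beta_j$. It later loses at most $\gamma_j$ in each of at most two stages, hence at most $\beta_j/2$ in all. So $f\ge0$.

The stages preserve $f\le c$. To treat the preparations, we prove by induction that $f\le(m+2)\beta_j$ on all arcs just before Preparation $j$. This is clear for $j=1$.

Suppose it holds for $j$. It still holds after the initial assignment on $A_j$, so at that moment
$$\sum_{v\in V_j}|\mathrm{ex}_f(v)|\le2m(m+2)\beta_j .$$
Neither pass increases $\sum_{V_j}\mathrm{ex}_f^+$ or $\sum_{V_j}\mathrm{ex}_f^-$. An arc gains at most the first sum in the first pass, and at most the second sum in the second. After the preparation, therefore,
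$$f\le(2m+1)(m+2)\beta_j\le\Lambda\beta_j=a_j .$$
The arcs changed in the two passes have capacity at least $a_j$, so $f\le c$. Stage $j-1$, if present, adds at most $m\Lambda a_{j-1}+\gamma_{j-1}\le(m+1)a_j$ to any arc. For $j<J$ we have $a_j\le\beta_{j+1}$, which completes the induction.

Preparation $j$ makes the excesses on $V_j$ zero. Stages $j-1$ and $j$ preserve them, and all other later operations involve only arcs with no end in $V_j$. Thus the final $f$ is a flow.

Let $P$ be an $s$–$t$ path, let $j$ be the least class of its inner nodes, and choose $v\in V_j$ on $P$. Let $P'$ be the subpath from the last node before $v$ outside $V_j\cup V_{j+1}$ to the first such node after $v$. Its arcs lie in $A_j\cup A_{j+1}$. Each end of $P'$ is $s$, $t$, or a node $u$ with $w(u)\ge\Lambda a_j$. Hence $P'$ has an arc of capacity less than $\Lambda a_j$, for otherwise $w(v)\ge\Lambda a_j$.

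If $P'$ is not blocked at the start of Stage $j$, it is an $s$–$t$ path of $N_j$ with an arc of capacity at most $U$. By Lemma 3, it has an arc of slack at most $\eta_j$ once $g$ is added. If it is still not blocked, identifying $s$ and $t$ turns it into a cycle meeting the set $Q$ of Lemma 4. Adding $z$ then saturates one of its arcs. In every case $P$ is blocked and remains so. ∎

It remains to bound the time. Sorting takes $O(n\log n)$, and the preparations take $O(m)$ in total. Let $N_j$ have $n_j$ nodes and $m_j$ arcs, so that $\sum n_j\le4n$ and $\sum m_j\le2m$. In each use of Lemma 3 we have $R\le16m^3\Lambda^2=n^{O(1)}$. These uses together therefore take $O(m+n\,2^{O(\sqrt{\log n})})$ time.

Call $e\in A_j$ *exceptional* if, at some moment after its initial assignment, $f(e)\notin\{\beta_j,c(e)\}$. In Stage $j$, an unsaturated arc that is not yet exceptional has slack greater than $\beta_j>\gamma_j$. So every arc counted by $p$ in Lemma 4 is already exceptional. An arc can become exceptional only by being

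- one of the at most $2n$ arcs $e_s(v)$, $e_t(v)$;
- a partial arc of the flow $g$ of some stage; or
- one of the at most $n_j$ arcs in Lemma 4(ii), in some Stage $j$.

Hence there are at most $n\,2^{O(\sqrt{\log n})}$ exceptional arcs. Each occurs in at most two stages, so all uses of Lemma 4 also take $O(m+n\,2^{O(\sqrt{\log n})})$ time. The theorem is proved. ∎

**Remark.** If the capacities are integers and taking integer parts costs unit time, an integer blocking flow can be found within the same bound. We use the following fact [15, Sections 3–4]: a circulation with $p$ non-integer values can be rounded up or down on each arc to an integer circulation, without increasing a given linear cost, in $O(m+p\log n)$ time. This applies to flows after identifying $s$ and $t$.

In Preparation $j$, assign $\lfloor\beta_j\rfloor$ in place of $\beta_j$, and adjust the definition of an exceptional arc accordingly. If $\beta_j\ge1$, then $\lfloor\beta_j\rfloor\ge\beta_j/2$, which is all that Lemma 5 needs. This covers every $j\ge2$, since $\beta_j\ge a_{j-1}\ge1$.

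If $\beta_1<1$, omit Lemma 4 in Stage 1. Instead round $g$ in $N_1$, whose capacities are integers, without increasing the total slack of the arcs with slack at most $\eta_1$. That total is below 1, so all these arcs become saturated.

At the end, only exceptional arcs have non-integer values. One more rounding gives an integer flow and leaves every saturated arc unchanged.

## References

[1] E.A. Dinic, Algorithm for solution of a problem of maximum flow in a network with power estimation, *Soviet Math. Dokl.*, **11**, 1970, 1277–1280.

[2] A.V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.*, **15**, 1974, 434–437. See also the accompanying exposition *The preflow algorithm for the maximum flow problem*.

[3] B.V. Cherkassky, Algorithm for construction of maximal flow in networks with complexity of $O(n^2\sqrt p)$ operations, in: *Mathematical Methods in Economical Research*, issue 7, Nauka, Moscow, 1977, 117–126.

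[4] Z. Galil, An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem, *Acta Informatica*, **14**, 1980, 221–242.

[5] Z. Galil and A. Naamad, An $O(EV\log^2V)$ algorithm for the maximal flow problem, *J. Comput. System Sci.*, **21**, 1980, 203–217.

[6] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.*, **26**, 1983, 362–391.

[7] A.V. Goldberg and R.E. Tarjan, Finding minimum-cost circulations by successive approximation, *Math. Oper. Res.*, **15**, 1990, 430–466.

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. 63rd FOCS*, 2022, 612–623.

[9] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.

[10] R.E. Tarjan, A simple version of Karzanov's blocking flow algorithm, *Oper. Res. Lett.*, **2**, 1984, 265–268.

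[11] R.K. Ahuja and J.B. Orlin, A fast and simple algorithm for the maximum flow problem, *Oper. Res.*, **37**, 1989, 748–759.

[12] R.K. Ahuja, J.B. Orlin and R.E. Tarjan, Improved time bounds for the maximum flow problem, *SIAM J. Comput.*, **18**, 1989, 939–954.

[13] L. Levine and Y. Peres, Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile, *Potential Analysis*, **30**, 2009, 1–27.

[14] J.B. Orlin, Max flows in $O(nm)$ time, or better, *Proc. 45th STOC*, 2013, 765–774.

[15] D. Kang and J. Payor, Flow rounding, arXiv:1507.08139, 2015.

[16] J. Holm, K. de Lichtenberg and M. Thorup, Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity, *J. ACM*, **48**, 2001, 723–760.
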